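# Convergence of a Joint Sparsity Iteration for Nonlinear Inverse Problems for Almost All Data under a Sharp Null Space Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Teschke and Ramlau proposed a surrogate iteration for nonlinear inverse problems $T(g)=y$ with joint sparsity penalties. They proved norm convergence of subsequences, and of the whole sequence if one of the limits is isolated. We replace the isolation hypothesis by a condition on the null spaces of $T'$, at the price of a null set of data. We keep their range of penalties and their assumptions on $T$, namely a Lipschitz derivative and weak-to-strong continuity. Only for the quadratic penalty do we require $T\in C^2$ in addition.

Let $\kappa$ be the largest dimension of $\ker T'(g)$ modulo the common null space $N$ of all derivatives. If $\kappa=0$ and the regularization parameter is fixed, then for almost all data the iteration converges linearly to a critical point from every admissible starting point. Norm convergence modulo $N$ holds for almost all data in two further cases: for all regularization parameters simultaneously if $\kappa=0$, and for each fixed parameter if $\kappa=1$. For $\kappa=2$ the iteration can diverge for an open set of data, even if $T$ is $C^\infty$.

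**MSC:** 47J06, 65J15, 65J20, 49J52, 90C26

**Keywords:** nonlinear ill-posed problems, joint sparsity, surrogate functionals, linear convergence, error bounds, generic data

## 1 Introduction

We consider a nonlinear equation $T(g)=y$, in which $g$ collects the frame coefficients of a signal with $n$ channels and $y$ is a noisy measurement. If the channels are expected to share a sparsity pattern, a common way to stabilize the problem is to minimize

$$
J(g)=\|y-T(g)\|^2+2\alpha\Psi(g),\qquad \Psi(g)=\sum_{\lambda\in\Lambda}\omega_\lambda\|g_\lambda\|_q^p, \tag{1.1}
$$

where $1\le q\le2$ and $p\in\{1,q\}$.

For linear $T$, thresholding iterations for such functionals are well understood. Norm convergence was proved by Daubechies, Defrise and De Mol [4], and for joint sparsity by Fornasier and Rauhut [8]. Linear rates were obtained by Bredies and Lorenz [3] and by Garrigos, Rosasco and Villa [10]. For nonlinear $T$, Teschke and Ramlau [17], building on [14], showed that the minimizers of successive surrogate functionals have subsequences converging in norm to critical points. Their theorem on the whole sequence [17, Theorem 15] assumes that one of these limits is isolated, and it gives no rate.

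The usual way to avoid isolation is now the Kurdyka–Łojasiewicz inequality; see [2], and [9] for Hilbert spaces. This inequality holds for semialgebraic or analytic functions of finitely many variables. It does not follow from the assumptions of [17], and descent methods can diverge even for $C^\infty$ functions in the plane [1].

Other work excludes degenerate critical points by perturbing the problem. Smale's theorem [15] does so for smooth Fredholm maps. In finite dimensions, Sontag [16] treats analytic least squares problems with generic data, Drusvyatskiy, Ioffe and Lewis [5] treat semialgebraic problems, and Drusvyatskiy and Lewis [6] obtain strict complementarity for generic linear perturbations of lower-$C^2$ functions. These results do not cover (1.1). There are infinitely many unknowns, the penalty is nonsmooth, and $T$ need not have a second derivative. Moreover, redundant frames can produce non-isolated critical points for open sets of data.

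Our main result, Theorem 8, shows that noise in the data makes the unchanged iteration converge, provided the null space of $T'(g)$ varies little. Put

$$
N=\bigcap_g\ker T'(g),\qquad \kappa=\sup_g\ \dim\big(\ker T'(g)\cap N^\perp\big). \tag{1.2}
$$

Thus $\kappa=0$ means that $\ker T'(g)$ does not depend on $g$; it may have infinite dimension. Under the assumptions of [17], together with $T\in C^2$ if $p=2$, we prove the following for all admissible starting points and surrogate constants.

* If $\kappa=0$ and $\alpha$ is fixed, then for almost all $y$ the iterates converge linearly in norm.
* If $\kappa=0$, then for almost all $y$ the iterates converge in norm modulo $N$ for *every* $\alpha>0$. In particular, $\alpha$ may be chosen from the data by any rule.
* If $\kappa=1$ and $\alpha$ is fixed, then for almost all $y$ the iterates converge in norm modulo $N$.

The words "modulo $N$" can be deleted if $p>1$. "Almost all" refers, for instance, to any nondegenerate Gaussian measure. As in [17], the limits are critical points and need not be minimizers. Examples show that the exceptional set can be nonempty for $\kappa=0$. They also show that the linear rate can fail for $\kappa=1$, and convergence for $\kappa=2$, on open sets of data.

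The threshold $\kappa=1$ recalls the theorem of Hale and Raugel [11] on smooth gradient-like systems whose linearization has at most one neutral direction. Our condition concerns $T'$ instead of the Hessian of $J$, which need not exist, and our proof is different.

Section 2 fixes the setting, and Section 3 collects properties of the iteration and of the penalty. In Section 4 we derive an error bound for almost all data, from which the convergence theorem follows in Section 5. Section 6 contains the counterexamples, and Section 7 treats a color inpainting model.

## 2 Setting and Assumptions

### 2.1 The Functional and the Iteration

Let $\Lambda$ be finite or countable, let $H=(\ell_2(\Lambda))^n$, and let $Y\neq\{0\}$ be a separable Hilbert space. All spaces are real. In (1.1) we write $g_\lambda=(g^1_\lambda,\dots,g^n_\lambda)$ and assume

$$
1\le q\le 2,\qquad p\in\{1,q\},\qquad \omega_\lambda\ge c>0 .
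$$

The conjugate exponent of $q$ is denoted by $q'$. The functional $\Psi$ is convex and lower semicontinuous, and

$$
\|g\|^p\le \Psi(g)/c. \tag{2.1}
$$

The operator $T:H\to Y$ satisfies the following conditions throughout.

* **(A1)** $T$ is Fréchet differentiable and $\|T'(g)-T'(g')\|\le L\|g-g'\|$.
* **(A2)** If $g_j\rightharpoonup g$, then $T(g_j)\to T(g)$ and $T'(g_j)^*z\to T'(g)^*z$ for all $z\in Y$.
* **(A3)** If $p=2$, then $T$ is twice continuously differentiable.

Conditions (A1) and (A2) are those of [17, (2.9)]. If the signal is expanded in a frame with synthesis operator $F^*$, then $T=\tilde T\circ F^*$, and the frame bound is absorbed in the constants of $T$.

Given $y$, $\alpha>0$ and a starting point with $\Psi(g_0)<\infty$, let $B_0=\{g:2\alpha\Psi(g)\le J(g_0)\}$. This set is bounded and convex. Choose $C>0$ with

$$
C\ge 2\max\Big\{\sup_{g\in B_0}\|T'(g)\|^2,\ L\sqrt{J(g_0)}\Big\}. \tag{2.2}
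$$

The iteration of [17] is

$$
g_{k+1}=\arg\min_g J^s(g,g_k),\qquad J^s(g,a)=J(g)+C\|g-a\|^2-\|T(g)-T(a)\|^2 . \tag{2.3}
$$

Any sequence obtained in this way is called a *run* for $(y,\alpha)$.

### 2.2 Noise Laws

A *noise law* is a Borel probability measure $\mu$ on $Y$ such that, for some orthonormal basis $(\psi_j)$, the coordinates $\langle y,\psi_j\rangle$ are independent and have Lebesgue densities.

Every nondegenerate Gaussian measure, with any mean, is a noise law. So is the distribution of $y^\dagger+\sum_j\epsilon_j\zeta_j\psi_j$, where the $\zeta_j$ are independent and uniform on $[-1,1]$, $\epsilon_j>0$ and $\sum\epsilon_j^2\le\delta^2$. The latter data satisfy the usual bound $\|y-y^\dagger\|\le\delta$.

We fix a noise law $\mu$ and denote by $Q_j$ the orthogonal projection onto $V_j=\operatorname{span}\{\psi_1,\dots,\psi_j\}$. For $j\ge\dim Y$ we set $V_j=Y$.

### 2.3 Critical States

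Let $P$ be the orthogonal projection onto $N^\perp$. Since $T$ is constant along $N$,

$$
T(g)=T(Pg),\qquad T'(g)=T'(Pg)=T'(g)P .
$$

Hence the map

$$
G(g,y,\alpha)=\alpha^{-1}T'(g)^*(T(g)-y)
$$

takes values in $N^\perp$ and depends on $g$ only through $Pg$. It is Lipschitz in $(Pg,y,\alpha)$ on bounded sets on which $\alpha$ is bounded away from zero.

Let $\Gamma=\{(g,\xi):\xi\in\partial\Psi(g)\}$, which is closed in $H\times H$. A *state* is a tuple $s=(g,\xi,y,\alpha)$ with $(g,\xi)\in\Gamma$, $y\in Y$ and $\alpha>0$. The distance between two states is the maximum of the distances between their components. The *residual* of $s$ is

$$
w(s)=\xi+G(g,y,\alpha).
$$

If $w(s)=0$, we call $s$ a *critical state* and $g$ a *critical point* of $J$. For two states $s,s'$ we write $\Delta g=g-g'$, $\Delta w=w(s)-w(s')$, and so on. The letter $K$ denotes constants that may change from line to line.

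## 3 Properties of the Iteration and of the Penalty

The first two lemmas are essentially contained in [14, 17]. We prove them in the form needed here.

**Lemma 1** *Every run is well defined and stays in $B_0$. With $\delta_k=\|g_{k+1}-g_k\|$,*

$$
J(g_{k+1})+C\delta_k^2\le J(g_k). \tag{3.1}
$$

*Moreover, there are states $s_{k+1}=(g_{k+1},\xi_{k+1},y,\alpha)$ with*

$$
\tfrac12C\delta_k\le\alpha\|w(s_{k+1})\|\le\tfrac32C\delta_k . \tag{3.2}
$$

*In particular, $\delta_k\to0$ and $w(s_k)\to0$.*

*Proof.* Let $J(a)\le J(g_0)$ and $r=T(a)-y$. Then

$$
J^s(g,a)=\|r\|^2+2\langle r,T(g)-T(a)\rangle+C\|g-a\|^2+2\alpha\Psi(g).
$$

The gradient of the second term has Lipschitz constant $2L\|r\|\le C$. Thus $J^s(\cdot,a)-\frac C2\|\cdot\|^2$ is convex, and $J^s(\cdot,a)$ has a unique minimizer $a+h$, which satisfies

$$
J^s(a+h,a)+\tfrac C2\|h\|^2\le J^s(a,a)=J(a).
$$

By Taylor's formula and (2.2),

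$$
J^s(a+h,a)-2\alpha\Psi(a+h)\ge\|r+T'(a)h\|^2+\big(C-\|T'(a)\|^2-L\|r\|\big)\|h\|^2\ge0 .
$$

Hence $a+h\in B_0$. As $B_0$ is convex, $\|T(a+h)-T(a)\|^2\le\frac C2\|h\|^2$, so that $J(a+h)+\frac C2\|h\|^2\le J^s(a+h,a)$. Induction gives (3.1).

The optimality condition for (2.3) provides $\xi_{k+1}\in\partial\Psi(g_{k+1})$ with

$$
\alpha w(s_{k+1})=T'(g_{k+1})^*\big(T(g_{k+1})-T(g_k)\big)-C(g_{k+1}-g_k).
$$

The first term on the right has norm at most $C\delta_k/2$, which proves (3.2). □

**Lemma 2** *Let $(g_j,\xi_j,y,\alpha)$ be states with $\sup_j\Psi(g_j)<\infty$ whose residuals tend to zero. Then, along a subsequence, $g_j$ converges in norm to a critical point $g_*$ and $J(g_j)\to J(g_*)$.*

*Proof.* By (2.1) we may assume $g_j\rightharpoonup g_*$. Then $\Psi(g_*)\le\liminf\Psi(g_j)<\infty$. By (A2), $\xi_j\to-G(g_*,y,\alpha)$ in norm. The inequality

$$
\Psi(g_j)\le\Psi(g_*)+\langle\xi_j,g_j-g_*\rangle
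$$

now gives $\Psi(g_j)\to\Psi(g_*)$. Since each coordinate converges, the part of $\Psi(g_j)$ outside any finite index set converges to the corresponding part of $\Psi(g_*)$. Applying (2.1) to these tails yields $g_j\to g_*$ in norm. The limit is critical because $\Gamma$ is closed. □

Next we describe $\Gamma$. For $g,\xi\in H$, the relation $(g,\xi)\in\Gamma$ holds exactly when $\xi_\lambda$ is a subgradient of $\omega_\lambda\|\cdot\|_q^p$ at $g_\lambda$ for every $\lambda$.

**Lemma 3**

*(a) Let $p=1$ and $\bar\xi\in H$. If $(g,\xi)\in\Gamma$ and $\|\xi-\bar\xi\|<c/2$, then $g$ is supported in the finite set $\{\lambda:\|\bar\xi_\lambda\|_2\ge c/2\}$.*

*(b) Let $p=q>1$. There is $\beta>0$ such that, for all $(g,\xi),(g',\xi')\in\Gamma$, all $R>0$ and every coordinate with $|\xi^i_\lambda|,|(\xi')^i_\lambda|\le R$,*

$$
\Delta\xi^i_\lambda\,\Delta g^i_\lambda\ge\beta R^{2-q'}|\Delta g^i_\lambda|^2 .
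$$

*In particular, on $\Gamma$ the vector $g$ is a function of $\xi$ that is Lipschitz on bounded sets.*

*Proof.* (a) Outside the stated set, $\|\xi_\lambda\|_{q'}\le\|\xi_\lambda\|_2<\omega_\lambda$, which forces $g_\lambda=0$.

(b) We have $g^i_\lambda=\operatorname{sgn}(\xi^i_\lambda)\big(|\xi^i_\lambda|/(q\omega_\lambda)\big)^{q'-1}$. This function of $\xi^i_\lambda$ is increasing, and on $[-R,R]$ its Lipschitz constant is at most $(q'-1)(qc)^{1-q'}R^{q'-2}$. □

For a critical state $s_*=(g_*,\xi_*,y_*,\alpha_*)$ we define the closed convex set

$$
M(s_*)=\{g:\ (g,\xi_*)\in\Gamma,\ Pg=Pg_*\}.
$$

Replacing $g_*$ by any $g\in M(s_*)$ gives another critical state. It has the same value of $J$, because $T(g)=T(g_*)$ and

$$
\Psi(g)-\Psi(g_*)=\langle\xi_*,g-g_*\rangle=0.
$$

Here we used that $\xi_*$ is a subgradient at both points and lies in $N^\perp$.

The following estimate adapts an argument from the theory of error bounds for the convex group Lasso; see Zhou and So [18].

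**Lemma 4** *For every critical state $s_*$ and every $R>0$ there is $K$ such that*

$$
\operatorname{dist}(g,M(s_*))\le K\big(\|\xi-\xi_*\|+\|P(g-g_*)\|\big)
$$

*for all $(g,\xi)\in\Gamma$ with $\|g\|\le R$.*

*Proof.* The left side is at most $R+\|g_*\|$. It therefore suffices to consider $\xi$ in an arbitrarily small fixed neighborhood of $\xi_*$. For $p>1$ the claim then follows from Lemma 3(b).

Let $p=1$. By Lemma 3(a), $g$ and all elements of $\mathcal C=\{g':(g',\xi_*)\in\Gamma\}$ are supported in one fixed finite set. We show that $\mathcal C$ is a polyhedral cone and that

$$
\operatorname{dist}(g,\mathcal C)\le K\|\xi-\xi_*\|. \tag{3.3}
$$

If $q=1$, then $\mathcal C$ is generated by signed unit vectors. Whenever $g^i_\lambda\ne0$, we have $\xi^i_\lambda=\omega_\lambda\operatorname{sgn}g^i_\lambda$. For $\xi$ close to $\xi_*$, the corresponding coordinate of $\xi_*$ must have the same value. Hence $g\in\mathcal C$.

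If $1<q\le2$, put $d(x)=(\operatorname{sgn}(x_i)|x_i|^{q'-1})_{i=1}^n$. This map is locally Lipschitz because $q'\ge2$. The cone $\mathcal C$ is the product of the rays $\mathbb R_+d(\xi_{*,\lambda})$ over those $\lambda$ with $\|\xi_{*,\lambda}\|_{q'}=\omega_\lambda$. If $g_\lambda\neq0$, then $\|\xi_\lambda\|_{q'}=\omega_\lambda$ and $g_\lambda=t_\lambda d(\xi_\lambda)$, where $t_\lambda>0$ is bounded in terms of $R$. For $\xi$ close to $\xi_*$ we then also have $\|\xi_{*,\lambda}\|_{q'}=\omega_\lambda$. Replacing each such $g_\lambda$ by $t_\lambda d(\xi_{*,\lambda})$ proves (3.3).

Hoffman's theorem [12] bounds the distance to the nonempty solution set of a finite system of linear equations and inequalities by a constant times the violation of the system. It gives

$$
\operatorname{dist}(g',M(s_*))\le K\|P(g'-g_*)\|\qquad\text{for } g'\in\mathcal C.
$$

Apply this to the point of $\mathcal C$ nearest to $g$ and use (3.3). □

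## 4 An Error Bound for Almost All Data

We treat three cases together. In each of them, states are restricted to $\alpha\in\mathcal A$, and $\nu$ counts one possible extra degree of freedom.

| Case | $\kappa$ | $\mathcal A$ | $\nu$ |
|---|---|---|---|
| (i) | $0$ | one point | $0$ |
| (ii) | $0$ | $(0,\infty)$ | $1$ |
| (iii) | $1$ | one point | $1$ |

Let $\bar s=(\bar g,\bar\xi,\bar y,\bar\alpha)$ be a critical state and put $A=T'(\bar g)$. Let $b$ span $\ker A\cap N^\perp$, with $b=0$ if this space is trivial. Define $\tau(s)\in\mathbb R^\nu$ to be $0$ in case (i), $\alpha$ in case (ii), and $\langle b,g\rangle$ in case (iii). In all cases,

$$
|\Delta\alpha|+|\langle b,\Delta g\rangle|=|\Delta\tau|. \tag{4.1}
$$

We first construct finitely many coordinates that control the states near $\bar s$. The underlying idea is the convexification familiar from augmented Lagrangian methods.

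**Lemma 5** *There are $j\in\mathbb N$ and $\sigma,\rho,K>0$, with $3\rho\le\bar\alpha/2$, such that the map*

$$
u(s)=\big(Q_j(y+\sigma Ag),\ \tau(s)\big)\in V_j\times\mathbb R^\nu
$$

*satisfies*

$$
\|P\Delta g\|^2\le K\big(\|\Delta w\|\,\|\Delta g\|+\|\Delta u\|^2\big) \tag{4.2}
$$

*for all states $s,s'$ at distance less than $3\rho$ from $\bar s$ with $\Delta y\in V_j$.*

*Proof.* We first claim that, for some $j$, all states $s,s'$ at distance less than $1/j$ from $\bar s$ satisfy

$$
\big\langle\Delta\xi+G(g,y,\alpha)-G(g',y,\alpha),\Delta g\big\rangle+j\|Q_jA\Delta g\|^2+j\langle b,\Delta g\rangle^2\ge\frac1j\|P\Delta g\|^2. \tag{4.3}
$$

Otherwise, choose for every $j$ a pair $s_j,s_j'$ violating (4.3). Since $\partial\Psi$ is monotone, (4.3) holds whenever $P\Delta g=0$. Thus $t_j=\|P\Delta g_j\|>0$. Put

$$
h_j=\frac{\Delta g_j}{t_j},\qquad a_j=\frac{\langle\Delta\xi_j,\Delta g_j\rangle}{t_j^2},\qquad
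r_j=\frac{\langle G(g_j,y_j,\alpha_j)-G(g_j',y_j,\alpha_j),\Delta g_j\rangle}{t_j^2}.
$$

Then $\|Ph_j\|=1$ and $a_j\ge0$. The sequence $r_j$ is bounded, since $G$ is locally Lipschitz in $Pg$ and has values in $N^\perp$. By assumption,

$$
a_j+r_j+j\|Q_jAh_j\|^2+j\langle b,h_j\rangle^2<1/j. \tag{4.4}
$$

So $a_j$ is bounded, $Q_jAPh_j\to0$ and $\langle b,Ph_j\rangle\to0$. Every weak cluster point of $Ph_j$ therefore lies in $\ker A\cap N^\perp$ and is orthogonal to $b$. Hence $Ph_j\rightharpoonup0$. This leads to a contradiction for each $p$.

* Let $p=1$. By Lemma 3(a), the unit vectors $Ph_j$ eventually lie in one finite-dimensional space. They cannot converge weakly to zero.

* Let $1<p<2$. Given $R>0$, let $I$ be the finite set of all $\lambda$ with $\|\bar\xi_\lambda\|_2>R/2$. For $j>2/R$, Lemma 3(b) bounds the squared norm of the part of $h_j$ outside $I$ by $a_jR^{q'-2}/\beta$. Since $q'>2$, this bound tends to zero with $R$, uniformly in $j$. Thus $(Ph_j)$ is relatively compact, which is again impossible.

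* Let $p=2$. By (A2), $G(\cdot,\bar y,\bar\alpha)$ is a compact map, so its Fréchet derivative $D$ at $\bar g$ is a compact operator. By (A3), $r_j=\langle DPh_j,Ph_j\rangle+o(1)\to0$. But $a_j\ge2c\|h_j\|^2\ge2c$, contrary to (4.4).

This proves the claim. Fix such a $j$, put $\sigma=2\bar\alpha j$, and let $3\rho\le\min\{1/j,\bar\alpha/2\}$. Then $\sigma/\alpha\ge j$ for all states considered. We decompose

$$
\begin{aligned}
\Delta w={}&\big[\Delta\xi+G(g,y,\alpha)-G(g',y,\alpha)\big]-\alpha^{-1}T'(g')^*\Delta y\\
&+\big[G(g',y',\alpha)-G(g',y',\alpha')\big].
\end{aligned}
$$

The last bracket lies in $N^\perp$ and has norm at most $K|\Delta\alpha|$.

Let $u_1$ be the first component of $u$. Since $\Delta y\in V_j$, we have $\Delta y=\Delta u_1-\sigma Q_jA\Delta g$. Consequently,

$$
\begin{aligned}
-\langle\Delta y,T'(g')\Delta g\rangle={}&\sigma\|Q_jA\Delta g\|^2+\sigma\langle Q_jA\Delta g,(T'(g')-A)\Delta g\rangle\\
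&-\langle\Delta u_1,T'(g')\Delta g\rangle .
\end{aligned}
$$

On the right, $\Delta g$ may be replaced by $P\Delta g$, and $\|T'(g')-A\|\le3L\rho$. Together with (4.1) and (4.3), this gives

$$
\langle\Delta w,\Delta g\rangle\ge\Big(\frac1j-K_0\rho\Big)\|P\Delta g\|^2-K_0\|\Delta u\|\,\|P\Delta g\|-j\|\Delta u\|^2,
$$

where $K_0$ does not depend on $\rho$. Decrease $\rho$ until $K_0\rho\le1/(2j)$. Young's inequality then yields (4.2). □

Now fix a bounded linear map $\ell:H\to\mathbb R^\nu$ with $\ell=\ell P$. In case (i), $\ell=0$. We call a critical state $s_*=(g_*,\xi_*,y_*,\alpha_*)$ *$\ell$-stable* if there is $m\in\mathbb N$ such that

$$
\|P(g-g_*)\|\le m\big(\|w(s)\|+|\ell(g-g_*)|\big) \tag{4.5}
$$

for all states $s=(g,\xi,y_*,\alpha_*)$ with $\|g-g_*\|<1/m$ and $\|w(s)\|<1/m$.

As in [6], we obtain a generic statement by passing null sets through a Lipschitz parametrization. We use the following facts about a finite-dimensional space $W$; see [7].

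* A Lipschitz map from a subset of $W$ into $W$ has a Lipschitz extension to $W$.
* Lipschitz maps on $W$ with finite-dimensional range are differentiable almost everywhere.
* A Lipschitz map $W\to W$ sends null sets to null sets. It also sends the set where its derivative is singular to a null set.

We also use that continuous images of Borel sets in Polish spaces are measurable for the completion of every $\sigma$-finite Borel measure [13].

**Proposition 6** *In each of the cases (i)–(iii), the set*

$$
\mathcal E=\{(y,\ell g):\ (g,\xi,y,\alpha)\text{ is critical and not }\ell\text{-stable}\}
$$

*is null for the product of $\mu$ and Lebesgue measure on $\mathbb R^\nu$. For $\nu=0$ this means that $\mathcal E$ is a $\mu$-null subset of $Y$.*

*Proof.* **Step 1: reduction to finite dimensions.** The critical states form a Polish space $Z$. For fixed $m$ and fixed $(g,\xi)\in\Gamma$, consider the set of $s_*\in Z$ for which $s=(g,\xi,y_*,\alpha_*)$ satisfies the two strict inequalities after (4.5) but violates (4.5). This set is open. Taking the union over $(g,\xi)$ and then the intersection over $m$ shows that the unstable states form a Borel set.

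Countably many open balls with centers $\bar s$ and radii $\rho$ as in Lemma 5 cover $Z$. The contribution of each ball to $\mathcal E$ is measurable, and it suffices to show that it is null.

Fix one ball and write $V=V_j$, $Q=Q_j$ and $W=V\times\mathbb R^\nu$. The measure $\mu$ is the product of an absolutely continuous measure on $V$ and a measure on $V^\perp$. Fix $y^\perp\in V^\perp$, let $\mathcal U$ be the set of states in the ball with $y-Qy=y^\perp$, and put

$$
v(s)=(Qy,\ell g)\in W .
$$

By Fubini's theorem, it is enough to prove that $v$ maps the unstable critical states of $\mathcal U$ into a Lebesgue null subset of $W$.

For $s,s'\in\mathcal U$, the definitions of $u$, $v$ and $w$, together with (4.1), give

$$
\|\Delta v\|\le K\big(\|\Delta u\|+\|P\Delta g\|\big),\qquad
\|\Delta\xi\|\le\|\Delta w\|+K\big(\|\Delta u\|+\|P\Delta g\|\big). \tag{4.6}
$$

If both states are critical, (4.2) gives $\|P\Delta g\|\le K\|\Delta u\|$, and hence $\|\Delta v\|\le K\|\Delta u\|$. There is therefore a Lipschitz map $\varphi:W\to W$ with

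$$
v(s)=\varphi(u(s))\qquad\text{for all critical }s\in\mathcal U .
$$

**Step 2: a bound with a non-uniform constant.** We show that for each critical $s'\in\mathcal U$ there is $m\in\mathbb N$ with

$$
\|P(g-g')\|\le m\big(\|w(s)\|+\|u(s)-u(s')\|\big)\qquad\text{for all }s\in\mathcal U. \tag{4.7}
$$

Given $s$, let $g''$ be the point of $M(s')$ nearest to $g$. Let $s''$ be the critical state obtained from $s'$ by replacing $g'$ with $g''$. Then $Pg''=Pg'$ and $u(s'')=u(s')$. Also,

$$
\|g''-\bar g\|\le\|g'-g\|+\|g-\bar g\|<3\rho .
$$

By Lemma 4 and (4.6),

$$
\|g-g''\|\le K\big(\|w(s)\|+\|\Delta u\|+\|P\Delta g\|\big),
$$

where $K$ depends on $s'$ but not on $s$. Inserting this into (4.2) for the pair $s,s''$ gives

$$
\|P\Delta g\|^2\le K\|w(s)\|\big(\|w(s)\|+\|\Delta u\|+\|P\Delta g\|\big)+K\|\Delta u\|^2 .
$$

This implies (4.7).

Let $D_m$ be the set of values $u(s')$ of those critical $s'\in\mathcal U$ for which (4.7) holds with the constant $m$.

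**Step 3: removal of a null set.** Let $\mathcal N\subset W$ consist of all points at which

* $\varphi$ is not differentiable or has a singular derivative, or
* one of the functions $\operatorname{dist}(\cdot,D_m)$ with $D_m\ne\emptyset$ is not differentiable.

Then $\varphi(\mathcal N)$ is null. We prove that every critical $s_*\in\mathcal U$ with $v(s_*)\notin\varphi(\mathcal N)$ is $\ell$-stable.

The point $u_*=u(s_*)$ lies outside $\mathcal N$ and belongs to some $D_m$. The function $\operatorname{dist}(\cdot,D_m)$ is differentiable and minimal at $u_*$, and $\varphi'(u_*)$ is invertible. Thus, for some $\gamma>0$ and for $u$ near $u_*$,

$$
\operatorname{dist}(u,D_m)=o(\|u-u_*\|),\qquad\|\varphi(u)-\varphi(u_*)\|\ge\gamma\|u-u_*\|. \tag{4.8}
$$

Fix $\varepsilon\in(0,1)$. Let $s=(g,\xi,y_*,\alpha_*)$ be a state for which $\|g-g_*\|$ and $\|w(s)\|$ are sufficiently small. Then $s\in\mathcal U$, and $u=u(s)$ is close to $u_*$. By (4.8) there is $u'\in D_m$ with $\|u-u'\|\le\varepsilon\|u-u_*\|$. By (4.6) and (4.7),

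$$
\|v(s)-\varphi(u')\|\le K_1\big(\|w(s)\|+\|u-u'\|\big),
$$

where $K_1$ depends on $m$ but not on $s$, $u'$ or $\varepsilon$. Since $\|v(s)-\varphi(u_*)\|=|\ell(g-g_*)|$, the second part of (4.8) gives

$$
\begin{aligned}
\gamma(1-\varepsilon)\|u-u_*\|&\le\|\varphi(u')-\varphi(u_*)\|\\
&\le|\ell(g-g_*)|+K_1\|w(s)\|+K_1\varepsilon\|u-u_*\| .
\end{aligned}
$$

With the choice $\varepsilon=\gamma/(2\gamma+2K_1)$ we obtain

$$
\|u-u_*\|\le K\big(\|w(s)\|+|\ell(g-g_*)|\big).
$$

Now (4.7) with $s'=s_*$ yields (4.5). □

Stability gives an inequality of Łojasiewicz type along a run. We write

$$
E_k=J(g_k)-\lim_{i\to\infty}J(g_i)\ge0 .
$$

**Lemma 7** *Let $g_*$ be a cluster point of a run whose critical state $s_*$ is $\ell$-stable. Then there are $m,k_0\in\mathbb N$ and $r>0$ such that*

$$
E_{k+1}\le m\big(\delta_k+|\ell(g_{k+1}-g_*)|\big)^2
$$

*whenever $k\ge k_0$ and $\|g_{k+1}-g_*\|<r$.*

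*Proof.* Write $g=g_{k+1}$, $\xi=\xi_{k+1}$ and $w=w(s_{k+1})$. For large $k$ and small $r$, (4.5) applies. Moreover,

$$
\|\xi-\xi_*\|\le\|w\|+K\|P(g-g_*)\| .
$$

By Lemma 4, the point $g'$ of $M(s_*)$ nearest to $g$ therefore satisfies

$$
\|g-g'\|\le K\big(\|w\|+|\ell(g-g_*)|\big).
$$

By Lemma 2, $J(g')=J(g_*)=\lim_iJ(g_i)$. The subgradient inequality for $\Psi$ at $g$ and Taylor's formula for the data term give

$$
E_{k+1}=J(g)-J(g')\le2\alpha\langle w,g-g'\rangle+K\|g-g'\|^2 .
$$

The claim follows from (3.2). □

## 5 Convergence of the Whole Sequence

**Theorem 8** *Let $1\le q\le2$, $p\in\{1,q\}$ and $\omega_\lambda\ge c>0$. Let $T$ satisfy (A1)–(A3), let $N$ and $\kappa$ be given by (1.2), and let $\mu$ be a noise law.*

*(i) Let $\kappa=0$ and fix $\alpha>0$. For $\mu$-almost every $y$, every run for $(y,\alpha)$ converges linearly to a critical point $g_*$. That is,*

$$
\|g_k-g_*\|\le K\theta^k
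$$

*with constants $K$ and $\theta<1$ that may depend on the run.*

*(ii) Let $\kappa=0$. There is a $\mu$-null set such that, for all $y$ outside it, all $\alpha>0$ and every run for $(y,\alpha)$, the sequence $Pg_k$ converges in norm to $Pg_*$ for a critical point $g_*$.*

*(iii) Let $\kappa=1$ and fix $\alpha>0$. For $\mu$-almost every $y$ and every run for $(y,\alpha)$, the sequence $Pg_k$ converges in norm to $Pg_*$ for a critical point $g_*$.*

*If $p>1$ or $N=\{0\}$, then in (ii) and (iii) the sequence $g_k$ itself converges in norm to a critical point.*

*Proof.* We begin with an observation valid for every run. For $m\in\mathbb N$ put

$$
\Sigma_m=\{k:\ E_{k+1}\le m\delta_k^2\},\qquad\theta_m=(1+C/m)^{-1/2}.
$$

By (3.1), the sequence $E_k$ is nonincreasing, and

$$
\delta_k\le\sqrt{E_k/C}\quad\text{for all }k,\qquad E_{k+1}\le\theta_m^2E_k\quad\text{for }k\in\Sigma_m. \tag{5.1}
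$$

Thus $E_k$ decreases geometrically along $\Sigma_m$, and

$$
\sum_{k\in\Sigma_m}\delta_k<\infty\qquad\text{for every }m. \tag{5.2}
$$

*Proof of (i).* By Proposition 6, for almost every $y$ all critical states with data $y$ are $0$-stable. Fix such a $y$ and a run. By Lemma 2 the run has a cluster point $g_*$. Take $m$, $r$ and $k_0$ from Lemma 7, put $\theta=\theta_m$, and choose $k_1\ge k_0$ with

$$
\|g_{k_1}-g_*\|+\frac{\sqrt{E_{k_1}/C}}{1-\theta}<r .
$$

We show by induction that every $k\ge k_1$ lies in $\Sigma_m$. Suppose this holds for $k_1,\dots,k-1$. Then (5.1) gives

$$
\delta_i\le\theta^{\,i-k_1}\sqrt{E_{k_1}/C}\qquad\text{for }k_1\le i\le k .
$$

Hence $\|g_{k+1}-g_*\|<r$, and Lemma 7 gives $k\in\Sigma_m$.

The bound on $\delta_i$ therefore holds for all $i\ge k_1$. So the run converges linearly, and its limit is the cluster point $g_*$.

*Proof of (ii) and (iii).* Let $\ell$ range over the countably many coordinate functionals of an orthonormal basis of $N^\perp$. By Proposition 6 and Fubini's theorem, almost every $y$ has the following property. For each such $\ell$ and almost every $t\in\mathbb R$, all critical states $(g,\xi,y,\alpha)$ with $\alpha\in\mathcal A$ and $\ell g=t$ are $\ell$-stable.

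Fix such a $y$, any $\alpha\in\mathcal A$, a run, and one of the functionals $\ell$. Let $I_k$ be the closed interval with endpoints $\ell g_k$ and $\ell g_{k+1}$. Its length is at most $\delta_k$. By (5.2) and the Borel–Cantelli lemma, the set

$$
\mathcal T=\bigcup_{m\in\mathbb N}\{t:\ t\in I_k\text{ for infinitely many }k\in\Sigma_m\}
$$

has Lebesgue measure zero.

Suppose that $t_-=\liminf\ell g_k$ is smaller than $t_+=\limsup\ell g_k$. Every $t\in(t_-,t_+)$ lies in $I_k$ for infinitely many $k$, and for these indices

$$
|\ell g_{k+1}-t|\le\delta_k\to0 .
$$

By Lemma 2, along a subsequence of these indices $g_{k+1}$ converges to a critical point $g_*$ with $\ell g_*=t$. For almost every $t$, the corresponding state is $\ell$-stable. Lemma 7 then gives an $m$ such that $E_{k+1}\le4m\delta_k^2$ for all large $k$ in the subsequence. This means that $t\in\mathcal T$. Thus almost all of $(t_-,t_+)$ lies in the null set $\mathcal T$, which is impossible.

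Hence every coordinate of $Pg_k$ converges. Since the run is relatively compact by Lemma 2, $Pg_k$ converges in norm to $Pg_*$, where $g_*$ is any cluster point.

If $N=\{0\}$, then $Pg_k=g_k$. If $p>1$, then $\xi_k=w(s_k)-G(Pg_k,y,\alpha)$ converges, and so does $g_k$ by Lemma 3(b). □

Part (i) does not rest on the critical points being isolated. For $T(g)=g_1+g_2$, $\Psi(g)=|g_1|+|g_2|$ and every $y>\alpha$, they form a segment, although $\kappa=0$.

For frame expansions, the hypotheses on $\kappa$ can be checked on the underlying operator, whatever the redundancy of the frame.

**Corollary 9** *Let $T=\tilde T\circ F^*$ satisfy (A1)–(A3), where $F^*$ is bounded and linear and $\tilde T$ is differentiable. Let $x_k=F^*g_k$.*

*(a) If $\tilde T'(x)$ is injective for all $x$, then for almost every $y$ the sequence $x_k$ converges in norm for all $\alpha>0$ and all runs.*

*(b) If $\dim\ker\tilde T'(x)\le1$ for all $x$ and $\alpha$ is fixed, then for almost every $y$ the sequence $x_k$ converges in norm for all runs.*

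*Proof.* In (a) we have $\kappa=0$ and $N=\ker F^*$. Hence $x_k=F^*Pg_k$, and Theorem 8(ii) applies.

In (b) we have $\ker F^*\subset N\subset\ker T'(g)$, and the first space has codimension at most one in the last. Either $\kappa=0$ and Theorem 8(i) applies, or $\kappa=1$, $N=\ker F^*$ and Theorem 8(iii) applies. □

## 6 Sharpness of the Assumptions

The divergent examples below use a variant of the classical spiral function; see [1] and the references there.

**Proposition 10** *Let $H=\mathbb R^3$, $\Psi=\|\cdot\|_1$ and $\alpha=1$. For each of the following statements there is a $C^\infty$ operator $T$ into a finite-dimensional space, satisfying (A1)–(A3) and $N=\{0\}$, for which it holds. In each case the conclusion holds for an open set of starting points and every $C$ satisfying (2.2).*

*(a) $\kappa=2$, and the iteration diverges for a nonempty open set of data.*

*(b) $\kappa=0$, and the iteration diverges for some data.*

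*(c) $\kappa=1$, and for a nonempty open set of data the iteration converges, but not linearly.*

*Proof.* Use orthonormal coordinates $(z,a)\in\mathbb R\times\mathbb R^2$ centered at $(10,10,10)$, with the $z$-axis along $(1,1,1)$. Then $\Psi\ge30+\sqrt3z$, with equality on the ball of radius $10$ about the center. We take

$$
T(z,a)=(z,S(a)),\qquad y=(y_1,y_2),
$$

with $|y_1|<1$, $|z_0|<3$ and $\|S(a_0)-y_2\|\le2$. Then $C\ge2$ and

$$
J(g_0)-\inf J\le(z_0-y_1+\sqrt3)^2+4\le40 .
$$

By (3.1), $\delta_k\le\sqrt{20}$.

Suppose that $|z_k|\le3$ and $|a_k|\le2$. Since $\sqrt{13}+\sqrt{20}<10$, the next iterate lies in the open ball on which $\Psi$ is affine. It therefore minimizes the convex surrogate with $\Psi$ replaced by $30+\sqrt3z$. That problem splits, and we obtain

$$
z_{k+1}=z_k-\frac{z_k-y_1+\sqrt3}{C},\qquad a_{k+1}=a_k-\frac1CS'(a_{k+1})^*(S(a_k)-y_2). \tag{6.1}
$$

In particular, $|z_{k+1}|\le3$. On the segment from $a_k$ to $a_{k+1}$ we have $\|S'\|^2\le C/2$. The estimates of Lemma 1, applied to the second subproblem, thus give

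$$
\|S(a_{k+1})-y_2\|\le\|S(a_k)-y_2\|, \tag{6.2}
$$

$$
\tfrac C2|a_{k+1}-a_k|\le\big|S'(a_{k+1})^*(S(a_{k+1})-y_2)\big|\le\tfrac{3C}2|a_{k+1}-a_k|. \tag{6.3}
$$

In each example we shall see that $|a_{k+1}|\le2$. These relations then hold for all $k$ by induction.

*Examples (a) and (b).* For $|a|>1$, let $t=1/(|a|-1)$ and let $\vartheta$ be the polar angle of $a$. Define

$$
h(a)=\exp\big(-t+2\sin(t-\vartheta)\big)\quad\text{for }|a|>1,\qquad h(a)=0\quad\text{for }|a|\le1 .
$$

This function is $C^\infty$ and bounded, with bounded first and second derivatives. It has no critical point with $|a|>1$, because $(\partial_t+\partial_\vartheta)\log h=-1$. Moreover, $h(a)<e^{-3}$ implies $|a|<2$. Choose $a_0$ with $0<h(a_0)<e^{-3}$.

For (a), take $S=h$ and $-1<y_2<0$. There is no direction along which $h$ is constant, so $N=\{0\}$. Since $\nabla h=0$ on the unit disc, $\kappa=2$.

For (b), take $y_2=0$ and

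$$
S(a)=\frac{1+h(a)}{\sqrt2}\,(\cos a^1,\sin a^1,\cos a^2,\sin a^2),\qquad a=(a^1,a^2).
$$

Here $S'(a)$ is injective for all $a$, and $\|S\|=1+h$.

In both examples, (6.2) shows that $h(a_k)$ is nonincreasing, so $|a_k|<2$. By (6.3), $|a_{k+1}-a_k|$ is bounded above and below by positive multiples of $|\nabla h(a_{k+1})|$. In particular, $|a_{k+1}|\le1$ would imply $a_{k+1}=a_k$. Thus $|a_k|>1$ for all $k$.

Suppose that $a_k$ converges. Its limit is a critical point of $h$, so it lies on the unit circle. Hence $t_k\to\infty$, and we may choose the angles so that $\vartheta_k\to\vartheta_*$. From

$$
\Big|\frac1{t_{k+1}}-\frac1{t_k}\Big|\le|a_{k+1}-a_k|\le Kt_{k+1}^2e^{-t_{k+1}}
$$

we obtain $t_{k+1}-t_k\to0$. For large $i$, let $k(i)<k'(i)$ be the first indices at which $t_k$ exceeds $\vartheta_*+2\pi i-\pi/2$ and $\vartheta_*+2\pi i+\pi/2$, respectively. Then

$$
\log h(a_{k'(i)})-\log h(a_{k(i)})\longrightarrow4-\pi>0 .
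$$

This contradicts the monotonicity of $h(a_k)$.

*Example (c).* Write $a=(x,\zeta)$ and take $S(a)=(x,\arctan(\zeta^4))$. Then $N=\{0\}$ and $\kappa=1$. Let $y_2=(\eta_1,\eta_2)$ with $|\eta_1|<\frac12$ and $-\frac12<\eta_2<0$. Choose $|a_0|<\frac12$ with $\zeta_0\ne0$.

By (6.1), $x_{k+1}=x_k-(x_k-\eta_1)/C$ and

$$
\zeta_k=\zeta_{k+1}(1+c_k\zeta_{k+1}^2),\qquad c_k=\frac{4(\arctan(\zeta_k^4)-\eta_2)}{C(1+\zeta_{k+1}^8)}>0 .
$$

Hence $|a_k|<1$, and the $c_k$ lie between two positive constants. The sequences $z_k$ and $x_k$ converge. The sequence $\zeta_k$ never vanishes, tends to zero, and satisfies $\zeta_{k+1}/\zeta_k\to1$. So the convergence is not linear. □

## 7 Application to a Color Inpainting Model

In the inpainting problem of [17], a color image on a bounded Lipschitz domain $\Omega\subset\mathbb R^2$ is recovered from its colors on a subset $D$ and from distorted gray values on all of $\Omega$. Up to a positive weight on the second component, the forward operator is

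$$
T(g)=\big(f(\eta\cdot F^*g),\ (F^*g)|_D\big)\in L_2(\Omega)\times L_2(D)^3 ,
$$

where $\eta\in\mathbb R^3$ and $F^*$ acts on each of the three channels. We make two assumptions.

* The operator $F^*:\ell_2\to L_4(\Omega)$ is compact. This holds for a frame of $H^s(\Omega)$ with $s>1/2$.
* The derivative $f'$ is Lipschitz and strictly positive on $\mathbb R$.

These are more restrictive than the setting of the experiment in [17], which uses a frame of $L_2(\Omega)$ and $f(t)=(1-\cos\pi t)/2$. They do allow distortions that agree with this $f$ on any given compact subinterval of $(0,1)$.

**Corollary 11** *Under these assumptions, let $1\le q\le2$, let $p\in\{1,q\}$ with $p<2$, and fix $\alpha>0$. For every noise law and almost every pair of gray value and color data, every run of (2.3) converges linearly in norm to a critical point.*

*Proof.* By Hölder's inequality, the map $x\mapsto f\circ x$ from $L_4(\Omega)$ to $L_2(\Omega)$ is Fréchet differentiable with a Lipschitz derivative. This gives (A1), and the compactness of $F^*$ gives (A2). Since $f'>0$,

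$$
\ker T'(g)=\{h:\ \eta\cdot F^*h=0\text{ on }\Omega,\ F^*h=0\text{ on }D\},
$$

which does not depend on $g$. Thus $\kappa=0$, and Theorem 8(i) applies. □

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16:531–547, 2005.

[2] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 137:91–129, 2013.

[3] K. Bredies and D. A. Lorenz. Linear convergence of iterative soft-thresholding. *J. Fourier Anal. Appl.*, 14:813–837, 2008.

[4] I. Daubechies, M. Defrise, and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.*, 57:1413–1457, 2004.

[5] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26:513–534, 2016.

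[6] D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.*, 139:2519–2527, 2011.

[7] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[8] M. Fornasier and H. Rauhut. Recovery algorithms for vector-valued data with joint sparsity constraints. *SIAM J. Numer. Anal.*, 46:577–613, 2008.

[9] P. Frankel, G. Garrigos, and J. Peypouquet. Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates. *J. Optim. Theory Appl.*, 165:874–900, 2015.

[10] G. Garrigos, L. Rosasco, and S. Villa. Thresholding gradient methods in Hilbert spaces: support identification and linear convergence. *ESAIM Control Optim. Calc. Var.*, 26:28, 2020.

[11] J. K. Hale and G. Raugel. Convergence in gradient-like systems with applications to PDE. *Z. Angew. Math. Phys.*, 43:63–124, 1992.

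[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[13] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[14] R. Ramlau and G. Teschke. A Tikhonov-based projection iteration for nonlinear ill-posed problems with sparsity constraints. *Numer. Math.*, 104:177–203, 2006.

[15] S. Smale. An infinite dimensional version of Sard's theorem. *Amer. J. Math.*, 87:861–866, 1965.

[16] E. D. Sontag. Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. *Adv. Comput. Math.*, 5:245–268, 1996.

[17] G. Teschke and R. Ramlau. An iterative algorithm for nonlinear inverse problems with joint sparsity constraints in vector-valued regimes and an application to color image inpainting. *Inverse Problems*, 23:1851–1870, 2007. Numbering refers to the preprint of March 20, 2007.

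[18] Z. Zhou and A. M.-C. So. A unified approach to error bounds for structured convex optimization problems. *Math. Program.*, 165:689–728, 2017.
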